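# HEDGE: Minimax-Optimal Safe Diffusion Planning via Moment Bounds on Doob's h-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training-free diffusion planners replace Doob's h-function by a formula in a few Tweedie moments of the denoising posterior. We determine exactly what $k$ such moments can guarantee when the data distribution is an arbitrary compactly supported law. Our method, HEDGE, guides with the posterior expectation of a polynomial lower bound on the indicator of the safe set. With exact moments and a bound of positive mean, its output is almost surely safe, lies on the support of the data, and is dominated by an explicit multiple of the safety-conditioned law. No causal guidance with a bounded budget that reads the same moments, to any finite precision, achieves a smaller multiple. For planning over $H$ waypoints with clearance $\rho$, moments of order $\Theta(\sqrt H/\rho)$ are necessary and sufficient to recover the conditioned law. With order $o(\sqrt H)$, guidance is asymptotically no better in the worst case than no guidance. Randomizing the order gives exact conditional samples in a single reverse pass.

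## 1 Introduction

A diffusion planner represents a distribution $p$ over trajectories (Janner et al., 2022). When an obstacle appears at test time, the natural target is $p_S:=p(\cdot\mid S)$, where $S$ is the set of collision-free plans. Sampling $p_S$ asks for more than feasibility. The planner must stay on the support of the data, and it must move the mass of blocked routes to open routes in the right proportions.

Doob's h-transform does this exactly, but it requires the posterior probability of $S$. ANCHOR (Anonymous, 2027) estimates that probability by a Gaussian tail built from Tweedie moments. Its authors prove almost sure feasibility for half-space obstacles and log-Lipschitz perturbations of Gaussian data. Their evidence for closeness to $p_S$ is empirical, and the safety rate of their method falls from about 94% on a medium maze to below 50% on a longer one. They suggest richer posterior approximations as a remedy. This raises a question about the whole class of methods: *what can Tweedie moments guarantee about the safety-conditioned law, and how many of them does a planner need?*

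Our starting point is that Tweedie moments are martingales of the reverse process, whatever the data. Suppose a polynomial $q$ lies below $\mathbf 1_S$. Its posterior expectation is then a martingale, computable from the denoiser, that lies below Doob's h-function. Guiding with its log-gradient is an exact change of measure, and the resulting density vanishes on unsafe plans. We call this method HEDGE, for **h**-function **E**nvelopes for **D**istribution-free **G**uided g**E**neration.

Our main result is that this pessimism cannot be improved. A multimodal planner chooses its route at a high noise level, where posterior moments need not distinguish open routes from blocked ones. Once they do, changing route is too expensive.

We make four contributions:

i) We prove safety, support preservation and a bound on the distortion of $p_S$, for arbitrary closed obstacles and compactly supported data, allowing errors in the learned moments (Theorem 1).

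ii) We find the exact minimax distortion, coverage and safety rate of guidance of every order (Theorem 2).

iii) We show that the order needed for planning is $\Theta(\sqrt H/\rho)$, and that a random order of this size gives exact samples (Theorems 3 and 4).

iv) We give explicit low-order guidance: order two for a half-space, and order four for narrow multimodal data at any horizon (Propositions 1 and 2).

Related work is discussed in Appendix A. All proofs are in Appendix B.

## 2 Background

**Diffusion models for path planning.** A plan is $x=(u,z)\in\mathbb R^D$. The constrained part $u$, such as the list of waypoints, lies in a compact set $\Omega$. The obstacle $C\subset\Omega$ is closed, and $S=\Omega\setminus C$. The coordinate $z\in\mathbb R$ is unconstrained, as actions and velocities are in a typical planner. Our lower bounds use this coordinate. Our upper bounds hold with any number of unconstrained coordinates, including none.

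The prior $p$ is any compactly supported law on $\Omega\times\mathbb R$. We identify $S$ with $S\times\mathbb R$ and write $\pi=p(S)>0$. A plan is *valid* if it lies in $S\cap\operatorname{supp}p$.

We index the reverse process by its signal-to-noise ratio. For the forward process $x_t\sim\mathcal N(a_tx_0,(1-a_t^2)I)$ with $a_t=e^{-t/2}$, put $s=1/(e^t-1)$ and $Y_s=s\,x_t/a_t$. Then $Y_s=sX+W_s$, where $X\sim p$ and $W$ is an independent Brownian motion. Generation runs from $s=0$ to $s=\infty$. We denote the law of this path by $\mathbb P$.

**Tweedie moments.** The posterior of $X$ given $Y_s=y$ is proportional to $e^{\langle y,x\rangle-s|x|^2/2}p(dx)$. Write $M_\phi(s,y)$ for the posterior mean of a function $\phi$, and $m=M_x$ for the denoiser. Differentiation in $y$ gives

$$\nabla M_\phi=M_{x\phi}-m\,M_\phi. \tag{1}$$

Hence the moments of degree at most $k$, together with their gradients, are polynomials in $m$ and its first $k$ derivatives. The standard filtering identities (Eldan, 2013; El Alaoui & Montanari, 2022) state that under $\mathbb P$

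$$dY_s=m(s,Y_s)\,ds+dB_s,\qquad dM_\phi(s,Y_s)=\nabla M_\phi(s,Y_s)\cdot dB_s, \tag{2}$$

where $B$ is a Brownian motion. Moreover, $Y_s/s\to X$ and $M_\phi(s,Y_s)\to\phi(X)$ almost surely. A trained model supplies these quantities only approximately.

**Definition 1** (Oracle). An *oracle of order $k\ge1$ and accuracy $\delta$* for $p$ is a family of bounded Borel functions $\hat M_\phi,\hat G_\phi$, indexed by the monomials $\phi$ in $x$ of degree $1,\dots,k$, such that

$$\mathbb E_{\mathbb P}\int_0^\infty\sum_\phi\Big(|\hat M_\phi-M_\phi|^2+|\hat G_\phi-\nabla M_\phi|^2\Big)(s,Y_s)\,ds\le\delta^2. \tag{3}$$

The entries $\hat M_\phi$ of degree one form the learned denoiser $\hat m$. Accuracy is required only along unguided paths.

**Diffusion guidance.** The guided process is

$$dY_s=\big(\hat m(s,Y_s)+f_s\big)\,ds+dB_s,\qquad Y_0=0. \tag{4}$$

Its output is $X=\lim Y_s/s$, or a failure symbol outside $S$ if the limit does not exist. We denote the output law by $Q$. Doob's guidance is $f=\nabla\log h$ with $h=M_{\mathbf 1_S}$. To compare its approximations we define a broad class of methods. Let $\mu$ be the vector of prior moments of $u$ of degree at most $k$. These are the Tweedie moments at $(s,y)=(0,0)$.

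**Definition 2** (Guidance rule). A *rule of order $k$* is given $S$, $\mu$ and $\pi$. To each oracle of order $k$ it assigns a weak solution of (4) with progressively measurable $f$, subject to two conditions.

- *Causality.* If two oracles agree for $s\le s_0$, then so do the laws of $(Y_s)_{s\le s_0}$.
- *Bounded budget.* The expectation of $A:=\sup_{s>0}(\sqrt s+s)^{-1}\int_0^s|f_r|\,dr$ is bounded uniformly over oracles.

A rule may use randomness, memory and unlimited computation. Its budget may depend arbitrarily on $S,\mu,\pi,k$ and the accuracy $\delta$ it is designed for. The budget condition says that the accumulated guidance moves $Y_s/s$ by at most $A$ times one plus the noise level $s^{-1/2}$.

The condition holds if $\mathbb E\int|f|^2$ is bounded. It also holds if $|f_s|\lesssim 1+s^{-1/2}$. The second case covers any guidance whose norm is clipped in the original coordinates. It also covers constant-weight ANCHOR with stopped-model gradients and a Tweedie mean clipped to a fixed box.

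## 3 Method

We first describe what moments determine about $h$ (Section 3.1). We then turn this information into guidance (Section 3.2) and state its guarantee (Section 3.3).

### 3.1 Moment bounds on the posterior

The Chebyshev–Markov bounds are

$$\underline h(\mu)=\inf_\nu\nu(S),\qquad \overline h(\mu)=\sup_\nu\nu(S),$$

where $\nu$ ranges over laws on $\Omega$ with moment vector $\mu$. Call $\mu$ *regular* if it lies in the relative interior of the convex set of all moment vectors. Call a polynomial $q(u)$ a *minorant* if $q\le\mathbf 1_S$ on $\Omega$, and a *majorant* if $q\ge \mathbf 1_S$ on $\Omega$.

For regular $\mu$ there are a minorant and a majorant of degree at most $k$ with means $\underline h(\mu)$ and $\overline h(\mu)$ (Isii, 1962). Indeed, $\underline h$ is convex, so it has a supporting affine function at $\mu$. Evaluating that function at the moment vector of the point mass $\delta_u$ gives the minorant. The majorant is obtained in the same way from the concave function $\overline h$.

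### 3.2 Guidance from a polynomial bound

Let $q=c_0+\sum_\phi c_\phi\phi$ be a polynomial in $u$ of degree at most $k$ with $w:=\mathbb E_pq\in(0,1)$. Put $\hat g=\sum_\phi c_\phi\hat G_\phi$. HEDGE maintains one scalar alongside the sample:

$$\bar V_s=w+\int_0^s\hat g\cdot(dY_r-\hat m\,dr),\qquad f_s=\frac{\hat g(s,Y_s)}{\bar V_s}\,\mathbf 1_{s<\tau}, \tag{5}$$

where $\tau$ is the exit time of $\bar V$ from $(0,1)$. For a minorant and exact moments, (2) shows that this is simply $f=\nabla\log M_q$.

### 3.3 Safety guarantee

**Theorem 1.** *For every prior and every oracle of accuracy $\delta$, the system (4)–(5) has a solution, unique in law, and $\mathbb E\int_0^\infty|f_s|^2ds\le2\log(1/w)$. In particular, HEDGE is a rule of order $k$. Let $|c|^2=\sum_\phi c_\phi^2$ and*

$$\Delta=\delta\Big(\tfrac12+(2+\delta)|c|+\max_\Omega q-\min_\Omega q\Big).$$

*Then for every measurable set $E$ of outputs:*

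*(a) if $q$ is a minorant, $\;Q(E)\le\big(p(E\cap S)+\Delta\big)/w$;*

*(b) if $q$ is a majorant, $\;Q(E)\ge\big(p(E\cap S)-\Delta\big)/w$.*

*In particular, for a minorant and $\delta=0$, the output is almost surely valid, and*

$$Q\le\frac\pi w\,p_S,\qquad \mathrm{TV}(Q,p_S)\le1-\frac w\pi. \tag{6}$$

The prior may be discrete, multimodal or supported on a manifold, and the obstacle may have any shape. By (6), every constraint that the data satisfy almost surely is also satisfied by the output, even if it was never modeled. The same inequality limits boundary concentration: no neighborhood of the obstacle receives more than $\pi/w$ times its correct mass.

For a half-space, the principle gives a direct replacement for the Gaussian tail.

**Proposition 1.** *Let $\ell(u)$ be affine, with $\Omega\cap\{\ell>0\}\subset S$ and $\mathbb E_p\ell>0$. With exact moments, the guidance $f=\nabla\log\Psi$, where $\Psi=M_\ell^2/M_{\ell^2}$, satisfies (6) with $w=\Psi(0,0)$.*

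Write $\zeta$ for the posterior mean of $\ell$ divided by its posterior standard deviation. The Gaussian approximation uses $\Phi(\zeta)$. Proposition 1 uses Cantelli's bound $\Psi=\zeta^2/(1+\zeta^2)$.

## 4 Optimality

We now show that i) HEDGE is exactly minimax optimal at every order; ii) the order needed for planning grows as $\sqrt H$; and iii) favorable multimodal data need only order four.

### 4.1 Conditional distribution recovery

Let $\mathcal P(\mu,\pi)$ be the class of priors with moment vector $\mu$ and $p(S)=\pi$. Call an inequality about $Q$ *achievable at order $k$* if, for every $\eta>0$, there are $\delta>0$ and a rule of order $k$ that satisfies it up to an additive error $\eta$. This must hold for every $p\in\mathcal P(\mu,\pi)$ and every oracle of accuracy $\delta$ for $p$.

**Theorem 2** (Minimax values). *Let $\mu$ be regular, write $\underline h=\underline h(\mu)$ and $\overline h=\overline h(\mu)$, and let $\underline h<\pi<\overline h$. At order $k$ the following hold.*

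*(a) Distortion. The bound "$Q(E)\le K\,p_S(E)$ for all $E$" is achievable if and only if $K\underline h\ge\pi$.*

*(b) Coverage. The bound "$Q(E)\ge\kappa\,p_S(E)$ for all $E$" is achievable if and only if $\kappa\overline h\le\pi$.*

*(c) Safety. The largest achievable probability of a valid plan is $1$ if $\underline h>0$, and $\pi/\overline h$ if $\underline h=0$.*

*HEDGE attains each of these values.*

A rule observes posterior moments continuously, at all noise levels, along a path that it steers. Nevertheless, its worst-case performance is determined by a static moment problem. In particular, validity can be guaranteed exactly when the first $k$ prior moments already prove that a safe plan exists.

### 4.2 Long-horizon planning

Let $\Omega=([-1,1]^d)^H$, and let $C_0\subset[-1,1]^d$ be closed and nonempty. For $\rho\in(0,1]$, set

$$S=\{u:u_j\notin C_0\ \text{for all }j\},\qquad S_\rho=\{u:\operatorname{dist}(u_j,C_0)\ge\rho\ \text{for all }j\}.$$

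Let $\omega=p(S\setminus S_\rho)$ be the probability of a near miss. Below, $c_d$ denotes constants that depend only on $d$.

**Theorem 3** (Square-root law).

*(a) For every $C_0$ and $\varepsilon\in(0,\frac12)$ there is a minorant, independent of $p$, of degree at most*

$$c_d\,\frac{\sqrt H}{\rho}\,\log\frac1\varepsilon$$

*whose mean is at least $\pi-\omega-\varepsilon$. If this number is positive, HEDGE with exact moments is almost surely valid and $\mathrm{TV}(Q,p_S)\le(\omega+\varepsilon)/\pi$.*

*(b) Let $C_0$ be any obstacle with $S_\rho\ne\emptyset$, and let $0<\pi<1-8k^2/H$. For every rule of order $k$ and all $\delta,\eta>0$, there are a prior with $p(S)=\pi$ and $\omega=0$, and an oracle of accuracy $\delta$, such that*

$$Q(\text{valid})\le\frac{\pi}{1-8k^2/H}+\eta.$$

*(c) Let $C_0$ be the wall $\{v:|v_1|\le\rho\}$ with $\rho\le\frac14$. Let $0<\varepsilon<1-\pi$ and*

$$k\le\frac{(\pi\varepsilon)^{3/2}}{96}\,\frac{\sqrt H}{\rho}.$$

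*For every rule of order $k$ and every $\delta>0$, there are a prior with $p(S)=\pi$ and $\omega=0$, and an oracle of accuracy $\delta$, such that $\mathrm{TV}(Q,p_S)\ge1-\pi-\varepsilon$.*

The unguided planner is valid with probability $\pi$ and has total variation error $1-\pi$. Parts (b) and (c) therefore say that low-order guidance gains almost nothing in the worst case. By Theorem 1, part (a) is stable under small oracle errors, uniformly in $p$. So for fixed $d$, $\pi$ and target error below $1-\pi$, the order required for priors without near misses is $\Theta(\sqrt H/\rho)$.

For example, at $H=768$, no rule based on the Tweedie mean, the full covariance and their gradients can guarantee a valid plan with probability above $\frac{24}{23}\pi$. This is consistent with ANCHOR's theorem, whose priors have full support, so that every feasible plan is valid.

The remaining error in (a) can be removed by choosing the order at random.

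**Theorem 4** (Exact sampling). *Suppose that $\omega=0$ and that the moments are exact. There is a randomized guidance whose output after one reverse pass has law exactly $p_S$. It uses Tweedie moments up to a finite order, drawn before the pass, with expectation at most $c_d\sqrt H\rho^{-1}\log(2/\pi)$.*

### 4.3 Safe multimodal trajectory planning

The square-root law is a worst-case statement. Consider instead data with $N\ge2$ routes, whose centers $\bar u_1,\dots,\bar u_N$ are affinely independent. Suppose that the plans on route $i$ satisfy $|u-\bar u_i|\le\sigma$. Each route is either *open*, meaning that $\operatorname{dist}(\bar u_i,C)\ge\rho$, or *blocked*, meaning that all its plans are unsafe.

Let $\lambda_i(u)$ be the barycentric coordinates of the orthogonal projection of $u$ onto the affine hull of the centers. Let $D_0$ be the diameter of the set of centers, and assume $\rho\le D_0$. The condition number of the routes is $\Gamma=D_0\max_i|\nabla\lambda_i|\ge1$.

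**Proposition 2.** *If $\varepsilon:=12(N\Gamma\sigma/\rho)^2<\pi<1$, there is a minorant of degree four with mean at least $\pi-\varepsilon$. With exact moments, HEDGE is then almost surely valid and $\mathrm{TV}(Q,p_S)\le\varepsilon/\pi$.*

The bound has no explicit dependence on the horizon or on the shape of the obstacle. The centers need not be known, because maximizing the mean over minorants of degree four uses only $S$ and $\mu$.

## 5 Conclusion and future work

We have characterized the safety and fidelity that Tweedie moments can guarantee. A polynomial envelope of Doob's h-function attains the optimum at each order, and planning requires order $\Theta(\sqrt H/\rho)$.

The results have three limitations.

- Order measures information and not running time. High-degree moments can be expensive to evaluate, and the coefficient norm in Theorem 1 can be large.
- The analysis is in continuous time, and it assumes accurate derivatives of the denoiser.
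- The lower bounds require $\delta>0$, and they use routes that are far apart in the unconstrained coordinate. They do not cover rollouts, restarts or particle resampling, which fall outside Definition 2.

Identifying broad classes of planners with cheap, nearly tight minorants is a natural next step.

## AI use statement

This manuscript, including its proofs, was produced by an AI system.

## Reproducibility statement

The work is theoretical and reports no experiments. Appendix B proves every numbered result.

## A Related works

**Safe planning with diffusion models.** Barrier corrections (Xiao et al., 2023), singular distance drifts (Qiu et al., 2026) and ANCHOR come with feasibility guarantees. These guarantees do not compare the output with $p_S$. Guo et al. (2026) obtain distributional guarantees by training a model of $h$. Zhu et al. (2026) obtain them without training, by estimating $h$ from complete rollouts at each step. Both use resources beyond Tweedie moments.

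**Test-time diffusion guidance.** Guidance from the Tweedie mean and covariance appears in Chung et al. (2023) and Boys et al. (2024). Geyfman et al. (2026) and Burns & Fridovich-Keil (2026) study the bias of particular approximations of this kind. Our lower bounds apply to all rules of a given order.

The closest precedent for Theorem 1 is Signed Rectified Flow (Liao et al., 2026). It shows that the flow of a signed measure stays in the positive region, and it tracks a density ratio along the path. With exact moments, our guidance is a stochastic counterpart of that flow for the signed measure $qp/w$. That work takes a model of a negative distribution as input. We build the signed measure from Tweedie moments alone and prove that the construction is optimal.

**Moment problems and polynomial approximation.** The duality in Section 3.1 is classical (Isii, 1962; Bertsimas & Popescu, 2005). Its dynamic use is inspired by model-free hedging (Hobson, 1998) and by subsolutions in importance sampling (Dupuis & Wang, 2007).

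The exponent $1/2$ originates in the approximate degree of AND (Linial & Nisan, 1990; Nisan & Szegedy, 1994). Lemma 3 adapts the interleaved amplification of Høyer et al. (2003). Lemma 4 is a form of known results (Špalek, 2008; Bogdanov et al., 2016), and we compose it in the manner of Bun & Thaler (2013) and Sherstov (2013). Exact simulation from monotone polynomial envelopes is familiar from Bernoulli factories (Nacu & Peres, 2005). The step that converts static moment bounds into lower bounds for adaptive diffusion guidance is Lemma 2, which to our knowledge is new.

## B Theory

### B.1 Proof of almost sure safety

Let $\hat{\mathbb P}$ be the law of (4) with $f=0$, and put $\hat B_s=Y_s-\int_0^s\hat m\,dr$. Since $m$ and $\hat m$ are bounded, $\mathbb P$ and $\hat{\mathbb P}$ are equivalent on finite time intervals. Stochastic integrals against $Y$ therefore have common versions under both laws. Girsanov's theorem and (3) give $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\delta^2/2$. By Pinsker's inequality,

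$$\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le\delta/2. \tag{7}$$

**Lemma 1.** *Let $V_s=w+\int_0^sg_r\cdot d\hat B_r$ be a $[0,1]$-valued $\hat{\mathbb P}$-martingale, where $w>0$ and $g$ is a progressive functional of the path. Under $\mathbb Q=(V_\infty/w)\hat{\mathbb P}$, the process $V$ never vanishes, $Y$ solves (4) with $f=g/V$, and $\mathbb E_{\mathbb Q}\int|f|^2\le2\log(1/w)$. If $g$ is bounded, this solution is unique in law.*

*Proof.* The density process of $\mathbb Q$ is $V/w$. For $1/j<w$, optional stopping gives $\mathbb Q(V\text{ hits }1/j)\le1/(jw)$. Hence $V$ never vanishes, and Girsanov's theorem gives the drift $g/V$.

Under $\mathbb Q$ we have $d\log V=f\cdot dB+\frac12|f|^2ds$. Localization and $V\le1$ give the energy bound.

If $g$ is bounded, any solution has bounded drift until $V$ hits $1/j$. By Girsanov's theorem its law agrees with $\mathbb Q$ until that time. Letting $j\to\infty$ gives uniqueness. □

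*Proof of Theorem 1.* Apply Lemma 1 to $V_s=\bar V_{s\wedge\tau}$. The law on $[0,s_0]$ is $(V_{s_0}/w)\hat{\mathbb P}$, which shows causality. By Cauchy–Schwarz, $\mathbb EA\le\sqrt{2\log(1/w)}$.

**Step 1: tracking error.** Work under $\mathbb P$. Let $g=\nabla M_q$, and let $\|\cdot\|$ be the norm of $L^2(ds\otimes\mathbb P)$. By (2),

$$\bar V_s-M_q(s,Y_s)=\int_0^s(\hat g-g)\cdot dB+\int_0^s\hat g\cdot(m-\hat m)\,dr.$$

Let $e$ be the supremum over $s$ of the absolute value of this difference. We have $\|\hat g-g\|\le|c|\delta$, $\|m-\hat m\|\le\delta$ and $\|g\|^2=\operatorname{Var}_pq$. Doob's maximal inequality and Cauchy–Schwarz give

$$\mathbb E\,e\le2|c|\delta+(\|g\|+|c|\delta)\delta\le\Delta-\delta/2.$$

**Step 2: minorants.** Write $h_s=h(s,Y_s)$, so that $h_\infty=\mathbf 1_S(X)$. Since $M_q\le h$, we have $V_\infty\le h_\tau+e$. If $\tau<\infty$ then $V_\infty\in\{0,1\}$, and if $\tau=\infty$ then $h_\tau\in\{0,1\}$. In each case $V_\infty(1-h_\tau)\le e$. Conditioning on the path up to time $\tau$ gives

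$$\mathbb E[V_\infty\mathbf 1_{X\notin S}]=\mathbb E[V_\infty(1-h_\tau)]\le\mathbb E\,e.$$

By (7) and $0\le V_\infty\le1$,

$$wQ(E)\le\mathbb E_{\mathbb P}[V_\infty\mathbf 1_{X\in E}]+\delta/2\le p(E\cap S)+\Delta.$$

This proves (a). For $\delta=0$ it reads $p_S(E)\ge(w/\pi)Q(E)$, which gives (6).

**Step 3: majorants.** Now $h_\tau\le V_\infty+e$, and the same cases give $(1-V_\infty)h_\tau\le e$. Thus $\mathbb E[(1-V_\infty)\mathbf 1_{X\in S}]\le\mathbb E\,e$, and

$$wQ(E)\ge\mathbb E_{\mathbb P}[V_\infty\mathbf 1_{X\in E\cap S}]-\delta/2\ge p(E\cap S)-\Delta.\qquad\square$$

*Proof of Proposition 1.* Each posterior is equivalent to $p$, so $M_{\ell^2}>0$ everywhere. Let $\tau$ be the first zero of $M_\ell$ along the path. Before $\tau$, Cauchy–Schwarz gives $0<M_\ell\le\sqrt{M_{\ell^2}\,h}$, and hence $\Psi\le h$.

The map $(a,b)\mapsto a^2/b$ is smooth and convex for $b>0$. By (2) and Itô's formula, $d\Psi=\nabla\Psi\cdot dB+dK$ with $K$ nondecreasing. Put $V=\Psi\exp(-\int dK/\Psi)$ before $\tau$, and $V=0$ afterwards. Then $V$ is continuous, $0\le V\le h$, and $dV=V\nabla\log\Psi\cdot dB$ before $\tau$.

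Thus $V$ is a bounded martingale with $V_\infty\le\mathbf 1_S(X)$, and Lemma 1 gives (6). The solution is unique because the drift is locally Lipschitz on $\{M_\ell>0\}$. □

### B.2 Proof of minimax optimality

The idea is to place two laws with equal moments on distant routes. The following lemma shows that no rule can favor one of them.

**Lemma 2** (Blind routing). *Let $\nu_0,\nu_1$ be laws on $\Omega$ with equal moments up to degree $k$, and let $\beta=N_1/N\in(0,1)$ be rational. For $R\ge1$ and $I\subset\{1,\dots,N\}$, put $b_i=\mathbf 1_{i\in I}$ and*

$$p^I=\frac1N\sum_{i=1}^N\nu_{b_i}\otimes\delta_{iR}.$$

*For every rule of order $k$ and all $\delta,\eta>0$, there are $R$, a set $I$ of size $N_1$, and an oracle of accuracy $\delta$ for $p^I$, such that $Q(z\in RI)\le\beta+\eta$.*

*Proof.* All $p^I$ with $|I|=N_1$ have the same $\mu$ and $\pi$, and these do not depend on $R$. The rule therefore receives the same side information for all of them. We will choose large constants $L$, $\Lambda$ and $R\ge\sqrt\Lambda$, in that order.

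Put $s_0=\Lambda/R^2$. The oracle for $p^I$ returns the exact values for $p^\emptyset$ when $s\le s_0$, and the exact values for $p^I$ when $s>s_0$.

**Step 1: the oracle is accurate.** In this step, implied constants depend only on $\Omega,k,N$. Write $y=(y_u,y_z)$, put $t=|y_u|+\sqrt s$, and define

$$T_{b,\alpha}=\int u^\alpha e^{\langle y_u,u\rangle-s|u|^2/2}\,\nu_b(du).$$

Suppose $t\le1$ and $|\alpha|\le k$. On $\Omega$, the exponential differs by $O(t^{k+1-|\alpha|})$ from its Taylor polynomial in $u$ of degree $k-|\alpha|$. Equality of moments gives

$$|T_{1,\alpha}-T_{0,\alpha}|\lesssim t^{k+1-|\alpha|}.$$

This bound is trivial for $|\alpha|=k+1$. We also have $|T_{b,\alpha}|\lesssim1$ and $T_{b,0}\gtrsim1$.

With the probability weights $\gamma_i\propto e^{y_ziR-s i^2R^2/2}$, the posterior moment of $\phi=z^au^\alpha$ is

$$M^I_\phi=\frac{\sum_i\gamma_i(iR)^aT_{b_i,\alpha}}{\sum_i\gamma_iT_{b_i,0}}.$$

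Hence $|M_\phi^I-M_\phi^\emptyset|\lesssim R^at^{k+1-|\alpha|}$ whenever $a+|\alpha|\le k+1$. This also holds for $t>1$, because both moments are $O(R^a)$. For a monomial of degree $j\le k+1$ we conclude that

$$|M_\phi^I-M_\phi^\emptyset|\lesssim R^{\,j-k-1}(1+Rt)^{k+1},\qquad |M_\phi^I|+|M_\phi^\emptyset|\lesssim R^{\,j}.$$

By (1), every moment of degree at most $k$, and its gradient, therefore has error $O((1+Rt)^{k+1})$.

Under the unguided law, $Y_s=sX+W_s$. So for $s\le s_0$, each moment of $Rt$ is bounded by a constant that may depend on $\Lambda$ but not on $R$. The left side of (3) is thus $O_\Lambda(R^{-2})$, which is at most $\delta^2$ for large $R$.

**Step 2: the rule cannot postpone its choice.** Consider now the guided process. Rescale by

$$\theta=R^2s,\qquad \xi_\theta=RY^z_s,\qquad \tilde B_\theta=RB_s,\qquad \tilde f_\theta=f_s/R.$$

Then $\tilde B$ is a Brownian motion, and

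$$d\xi=(\hat m_z/R+\tilde f^z)\,d\theta+d\tilde B^z,\qquad \int_0^\theta|\tilde f|\le A(\sqrt\theta+\theta/R). \tag{8}$$

For $\theta\le\Lambda$, the drift $\hat m_z/R$ is the mean $\bar m$ of $i$ under the weights proportional to $e^{i\xi-i^2\theta/2}$. Let $v$ be the corresponding variance. Define

$$F(\theta,\xi)=-\log\frac1N\sum_ie^{-(\xi-i\theta)^2/(2\theta)},\qquad \zeta=\partial_\xi F=\frac\xi\theta-\bar m.$$

We have $\partial_\xi^2F=1/\theta-v$ and $\partial_\theta F=\frac12(\bar m^2+v-\xi^2/\theta^2)$. On $[1,\Lambda]$, Itô's formula gives

$$dF=\zeta\tilde f^z\,d\theta+\Big(\zeta\,d\tilde B^z-\tfrac12\zeta^2d\theta\Big)+\frac{d\theta}{2\theta}. \tag{9}$$

Let $\mathcal G$ be the event on which

$$A\le L,\qquad |\tilde B_\theta|\le L\theta^{3/4}\ \text{ for all }\theta\ge1,\qquad \int_1^\Lambda\Big(\zeta\,d\tilde B^z-\tfrac12\zeta^2d\theta\Big)\le L.$$

The first condition is controlled by Markov's inequality, and the second by the law of the iterated logarithm. The third fails with probability at most $e^{-L}$, by the exponential supermartingale inequality. We can therefore fix $L$, independently of $\Lambda,R,I$, so that $\mathcal G$ has probability at least $1-\eta$.

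On $\mathcal G$, equation (8) gives $|\xi_\theta|\le(N+3L)\theta$ for $\theta\ge1$. With $L'=2N+3L$, it follows that $|\zeta|\le L'$ and $F(1,\xi_1)\le L'^2/2$. Integrating (9) and using $R\ge\sqrt\Lambda$,

$$\min_i\frac{(\xi_\Lambda-i\Lambda)^2}{2\Lambda}\le F(\Lambda,\xi_\Lambda)\le\frac{L'^2}2+2LL'\sqrt\Lambda+L+\frac12\log\Lambda.$$

For large $\Lambda$, the right side is at most $\Lambda/128$. Let $i^*$ be the smallest minimizing index. Then $|\xi_\Lambda-i^*\Lambda|\le\Lambda/8$ on $\mathcal G$.

**Step 3: the choice is final.** Let $r_\Omega=\max_\Omega|u|$. Our oracle satisfies $|\hat m_u|\le r_\Omega$. On $\mathcal G$ we therefore have $|Y^u_s|\le(r_\Omega+3L)\theta/R$ for $\theta\ge1$. For large $R$, this gives

$$|\log T_{b,0}|\le r_\Omega|Y^u_s|+r_\Omega^2s/2\le\theta/16.$$

Suppose $\theta>\Lambda$ and $|\xi_\theta-i^*\theta|\le\theta/4$. For $i\ne i^*$, the ratio of the posterior weights of routes $i$ and $i^*$ is at most

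$$\exp\Big(-\frac\theta2\Big(\frac9{16}-\frac1{16}\Big)+\frac\theta8\Big)=e^{-\theta/8}.$$

Hence $|\hat m_z/R-i^*|\le N^2e^{-\theta/8}$. Up to and including the first time after $\Lambda$ at which $|\xi_\theta-i^*\theta|=\theta/4$, equation (8) gives

$$|\xi_\theta-i^*\theta|\le\frac\Lambda8+8N^2+L\Big(\sqrt\theta+\frac\theta R\Big)+2L\theta^{3/4}.$$

If $\Lambda$ and $R$ are large in terms of $N$ and $L$, the right side is below $\theta/4$ for every $\theta\ge\Lambda$. So on $\mathcal G$ no such time exists. Since $Y^z_s/s=R\xi_\theta/\theta$, an output with $z\in RI$ forces $i^*\in I$ on $\mathcal G$.

**Step 4: conclusion.** The index $i^*$ is a function of $Y_{s_0}$. By causality, its law does not depend on $I$. Let $I$ consist of its $N_1$ least likely values. Then $Q(z\in RI)\le\beta+\eta$. □

*Proof of Theorem 2.* For achievability, apply Theorem 1 to the polynomials of Section 3.1. The quantity $\Delta$ tends to zero with $\delta$, uniformly in $p$. If $\underline h>0$, the minorant gives (a) and the first case of (c). The majorant gives (b) and the second case of (c). If $\overline h=1$, we use $f=0$ and (7) in place of the majorant.

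For necessity, note that the laws on $\Omega$ with moments $\mu$ form a weakly compact convex set. The map $\nu\mapsto\nu(S)$ is lower semicontinuous, because $S$ is relatively open. Hence some $\nu_0$ attains $\underline h$, and every value in $[\underline h,\overline h)$ is attained.

Choose a rational $\beta$ with $(\pi-\underline h)/(\overline h-\underline h)<\beta<1$. Then choose $\nu_1$ with moments $\mu$ and

$$\nu_1(S)=\pi_1:=\underline h+(\pi-\underline h)/\beta<\overline h.$$

The priors of Lemma 2 belong to $\mathcal P(\mu,\pi)$. The event $E=\{z\in RI\}$ satisfies

$$Q(E)\le\beta+\eta,\qquad p_S(E)=\beta\pi_1/\pi,\qquad p_S(E^c)=(1-\beta)\underline h/\pi.$$

Here $\eta$ is arbitrary, and the lemma applies to every rule and every $\delta>0$. Testing (a) on $E^c$ gives $K\underline h\ge\pi$. Testing (b) on $E$ gives $\kappa\pi_1\le\pi$. If $\underline h=0$, then $\nu_0$ is supported in $C$, so every valid plan lies in $E$. An achievable probability of validity is then at most $\beta=\pi/\pi_1$. Finally, $\pi_1\uparrow\overline h$ as $\beta$ decreases to its lower limit. □

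### B.3 Proof of the square-root law

**Lemma 3.** *For $\varepsilon\in(0,\frac12)$ there is a polynomial $q_\varepsilon$ of degree at most $c_d\sqrt H\rho^{-1}\log(1/\varepsilon)$ such that, on $\Omega$,*

$$\mathbf 1_{S_\rho}-\varepsilon\le q_\varepsilon\le\mathbf 1_S-\varepsilon/3.$$

*Proof.* Call $v\in[-1,1]^d$ *clear* if $\operatorname{dist}(v,C_0)\ge\rho$. Jackson's theorem states that an $L$-Lipschitz function on $[-1,1]^d$ is uniformly within $c_dL/j$ of a polynomial of degree $j$. Apply it with error $\frac18$ to the function $\frac18+\frac34(1-\operatorname{dist}(v,C_0)/\rho)_+$. We obtain a polynomial $\psi$ of degree $k_0\le c_d/\rho$ with values in $[0,1]$. It is at least $\frac34$ on $C_0$ and at most $\frac14$ at clear points.

The polynomial $\mathrm{Amp}_j(t)=\Pr(\mathrm{Bin}(j,t)>j/2)$ has degree at most $j$ and maps $[0,1]$ into itself. By Hoeffding's inequality, it is at most $e^{-j/8}$ on $[0,\frac14]$ and at least $1-e^{-j/8}$ on $[\frac34,1]$. For $l\ge0$, set

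$$\psi_l=\prod_{i=1}^{l+1}\mathrm{Amp}_{17i}(\psi),\qquad \chi_l(u)=\frac1H\sum_{j=1}^H\psi_l(u_j).$$

The functions $\chi_l$ take values in $[0,1]$, decrease in $l$, and have degree at most $17(l+1)^2k_0$. Since $e^{-17/8}<\frac18$, we have $\chi_l\le8^{-l-1}$ on $S_\rho$ and $\chi_l\ge6/(7H)$ off $S$.

Define recursively

$$F_0=1,\qquad a_l=4^lF_l\chi_l,\qquad F_{l+1}=F_l(1-a_l).$$

We have $a_0\in[0,1]$, and by induction $0\le a_{l+1}\le4a_l(1-a_l)\le1$. Hence $F_l\in[0,1]$. The degrees satisfy $\deg F_{l+1}\le2\deg F_l+17(l+1)^2k_0$. Since $\sum_{i\ge1}i^22^{-i}=6$, this gives $\deg F_l\le102\,k_02^l$.

Let $l$ be least with $4^l\ge5H$, so that $2^l\le2\sqrt{5H}$. Off $S$, the bound $a_l\le1$ gives $F_l\le7/30<\frac14$. On $S_\rho$ we have $a_i\le2^{-i}/8$, so $F_l\ge1-\sum_{i<l}a_i\ge\frac34$. Now take $q_\varepsilon=\mathrm{Amp}_j(F_l)-2\varepsilon/3$ with $j=\lceil8\log(3/\varepsilon)\rceil$. □

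**Lemma 4.** *If $8k^2\le H$, there are laws $\alpha_0,\alpha_1$ on $\{0,1\}^H$ that have the same marginals on every $k$ coordinates and satisfy $\alpha_0(\mathbf 0)=0$ and $\alpha_1(\mathbf 0)\ge1-8k^2/H$.*

*Proof.* The case $k=0$ is trivial. Otherwise let $n=\lfloor H/k^2\rfloor\ge8$. Let $\ell_i$ be the value at $1$ of the $i$-th Lagrange basis polynomial for the nodes $ni^2$, $0\le i\le k$. Then $\ell_0=\prod_{i=1}^k(1-1/(ni^2))>0$. For $i\ge1$,

$$|\ell_i|\le\frac1{ni^2}\prod_{1\le j\le k,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{ni^2}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{ni^2}.$$

Hence $\sum_{i\ge1}|\ell_i|\le4/n\le8k^2/H$.

By the interpolation formula, the measures $\delta_1+\sum_i\ell_i^-\delta_{ni^2}$ and $\sum_i\ell_i^+\delta_{ni^2}$ have equal moments up to degree $k$. Their common mass is at least one. After normalization, the first has no mass at $0$, and the second has mass at most $8k^2/H$ away from $0$.

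Draw a count from the first or the second law, and set a uniformly random set of that many bits to one. This defines $\alpha_0$ and $\alpha_1$. Given the count, the expectation of a product of at most $k$ bits is a polynomial of degree at most $k$ in the count. The marginals therefore agree. □

*Proof of Theorem 3.* **(a)** Apply Theorem 1 to the polynomial of Lemma 3.

**(b)** Draw bits from $\alpha_0$ or $\alpha_1$. Place waypoint $j$ at a fixed point of $C_0$ if bit $j$ is one, and at a fixed clear point otherwise. A monomial of degree at most $k$ involves at most $k$ waypoints, so the resulting laws $\nu_0,\nu_1$ have equal moments up to degree $k$. They have no near misses, $\nu_0$ is supported in $C$, and $\nu_1(S)\ge\bar\pi:=1-8k^2/H$.

Choose a rational $\beta<1$ in $[\pi/\bar\pi,\ \pi/\bar\pi+\eta/2]$. Replace $\nu_1$ by a mixture of $\nu_1$ and $\nu_0$, so that $\nu_1(S)=\pi/\beta$. Then $p^I(S)=\pi$, and every valid plan has $z\in RI$. Lemma 2, applied with $\eta/2$, gives the claim.

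**(c)** Put $\gamma=\pi\varepsilon/4$, $k_1=\lfloor\sqrt{\gamma H/8}\rfloor$ and $k_2=\lfloor\gamma/(4\rho)\rfloor$. Then

$$(k_1+1)(k_2+1)>\frac{\gamma^{3/2}\sqrt H}{12\rho}\ge k.$$

*One waypoint.* Let $E_0=\{t:2\rho\le|t|\le1\}$. Let $g$ be a polynomial of degree at most $k_2$ with $|g|\le1$ on $E_0$, and let $\|g\|$ be its supremum norm on $[-1,1]$. Bernstein's inequality $|g'(t)|\le k_2\|g\|/\sqrt{1-t^2}$ gives $|g'|\le2k_2\|g\|$ on $[-2\rho,2\rho]$. Hence $\|g\|\le1+4\rho k_2\|g\|$, and so $|g(0)|\le1/(1-\gamma)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $E_0$, of total variation norm at most $1/(1-\gamma)$, with $\int g\,d\lambda=g(0)$ for all $g$ of degree at most $k_2$. The probability measures

$$\sigma_0=\frac{\lambda^+}{\lambda^+(E_0)},\qquad \sigma_1=\frac{\delta_0+\lambda^-}{\lambda^+(E_0)}$$

have equal moments up to degree $k_2$. They satisfy $\sigma_0(E_0)=1$ and $\sigma_1(\{0\})\ge1-\gamma$.

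*The trajectory.* Draw bits $b$ from one of the two laws in Lemma 4, with parameter $k_1$. Given $b$, draw the first coordinates of the waypoints independently from $\sigma_{b_1},\dots,\sigma_{b_H}$, and set the other coordinates to zero. Call the resulting laws $\nu_0$ and $\nu_1$.

A monomial of degree less than $(k_1+1)(k_2+1)$ has degree above $k_2$ in at most $k_1$ waypoints. Its conditional expectation therefore depends on at most $k_1$ bits. Thus $\nu_0$ and $\nu_1$ have equal moments up to degree $k$. They have no near misses, $\nu_0(S)\le\gamma$, and $\nu_1(S)\ge1-\gamma$.

*The routes.* Choose a rational $\beta\in[\pi+\gamma,\pi+2\gamma]$, and note that $\beta<1$. Since $\nu_0(S)\le\pi\le\beta\nu_1(S)$, we can replace $\nu_1$ by a mixture of $\nu_1$ and $\nu_0$ so that $p^I(S)=\pi$. Lemma 2 with $\eta=\gamma$ gives $Q(z\in RI)\le\pi+3\gamma$. On the other hand, $p_S(z\in RI)\ge1-\gamma/\pi$. Therefore

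$$\mathrm{TV}(Q,p_S)\ge1-\pi-4\gamma/\pi=1-\pi-\varepsilon.\qquad\square$$

### B.4 Exact sampling and multimodal data

*Proof of Theorem 4.* For $j\ge1$, let $q_j$ be the polynomial of Lemma 3 with $\varepsilon=3^{-j}$. Since $\omega=0$, we have, $p$-almost everywhere,

$$q_j\le\mathbf 1_S-3^{-j-1}\le q_{j+1}.$$

Hence $M_{q_j}\le M_{q_{j+1}}\le h$ everywhere.

Let $\tau_j$ be the first time at which $M_{q_j}(s,Y_s)\le0$. Put $V^j_s=M_{q_j}(s,Y_s)\mathbf 1_{s<\tau_j}$ and $V^0=0$. These are $\mathbb P$-martingales with initial values $w_j=(\mathbb E_pq_j)_+$ and $w_0=0$. They satisfy

$$0\le V^j\le V^{j+1}\le h,\qquad \pi-3^{-j}\le w_j\le\pi.$$

The increasing limit of $V^j_\infty$ is at most $\mathbf 1_S(X)$ and has mean $\pi$. It therefore equals $\mathbf 1_S(X)$ almost surely.

Draw $J$ with $\Pr(J=j)=(w_j-w_{j-1})/\pi$. Given $J=j$, use the guidance

$$f_s=\frac{\mathbf 1_{s<\tau_j}\nabla M_{q_j}-\mathbf 1_{s<\tau_{j-1}}\nabla M_{q_{j-1}}}{V^j_s-V^{j-1}_s},$$

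where the second term of the numerator is absent for $j=1$. By Lemma 1, the path law has density $(V^j_\infty-V^{j-1}_\infty)/(w_j-w_{j-1})$ with respect to $\mathbb P$. Averaging over $J$, the sum telescopes to $\mathbf 1_S(X)/\pi$. Hence $Q=p_S$.

Finally, $\Pr(J>j)=1-w_j/\pi\le3^{-j}/\pi$, so $\mathbb EJ\le\log_3(1/\pi)+3$. The order used is at most $c_d\sqrt H\rho^{-1}J$. □

**Remark.** The value of $\pi$ need not be known in advance. Take $J=\min\{j:w_j>\xi\pi\}$ with $\xi$ uniform on $(0,1)$. The brackets $w_i\le\pi\le w_i+3^{-i}$ almost surely determine $J$ from finitely many prior moments.

*Proof of Proposition 2.* Let $O$ be the set of open routes, put $\lambda=\sum_{i\in O}\lambda_i$, and define

$$q=2\lambda^2-\lambda^4-\frac{2N}{\rho^2}\sum_{i\in O}\lambda_i^2\,|u-\bar u_i|^2.$$

Since $2\lambda^2-\lambda^4=1-(1-\lambda^2)^2$, we have $q\le1$. On $C$, each distance in the sum is at least $\rho$. Thus $q\le2\lambda^2-2N\sum_{i\in O}\lambda_i^2\le0$ there, by Cauchy–Schwarz. So $q$ is a minorant.

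Put $t=N\Gamma\sigma/\rho$, which is less than $0.3$. Then $\sigma<\rho/2$, so the total weight of the open routes is $\pi$. On route $j$ we have $|\lambda_i-\mathbf 1_{i=j}|\le\Gamma\sigma/D_0\le t/N$. It follows that $|\lambda-\mathbf 1_{j\in O}|\le t$, and hence

$$2\lambda^2-\lambda^4\ge\mathbf 1_{j\in O}-7t^2.$$

On route $j$ we also have $|u-\bar u_j|\le\sigma$, and $|u-\bar u_i|\le\frac32D_0$ for $i\ne j$. Each term $\lambda_i^2|u-\bar u_i|^2$ is therefore at most $\frac94\Gamma^2\sigma^2$. Consequently,

$$\mathbb E_pq\ge\pi-7t^2-\tfrac92t^2\ge\pi-\varepsilon,$$

and Theorem 1 completes the proof. □
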